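# THE COMPLEXITY OF FINDING STABLE SOLUTIONS OF THE MULTILEVEL BOTTLENECK ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Carraresi and Gallo call a roster *stable* if its largest work load cannot be lowered by re-solving the assignment between two consecutive days. Their algorithm SSMBA computes such a roster. We ask how hard it is to find one when the number of days is part of the input and the weights are written in binary.

The problem is PLS-complete for sixteen drivers, even if each shift has only two possible successors. For every larger number of drivers it is PLS-complete on graphs which miss at most 224 arcs per day. On complete graphs with four drivers SSMBA can take exponentially many rounds, whichever bottleneck assignment routine it calls. For two drivers a strongly polynomial algorithm is given.

## TABLE OF CONTENTS

1. Introduction
2. The search problem for stable solutions
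3. Stable solutions for sixteen drivers
4. Algorithm SSMBA on complete graphs
5. An algorithm for two drivers

REFERENCES

## 1. INTRODUCTION

A transit company which wants to share its shifts fairly has to chain them, day after day, into one sequence per driver. Carraresi and Gallo (1980) modelled this task as the *Multilevel Bottleneck Assignment* problem (MBA), in which the heaviest sequence is to be made as light as possible. They proved MBA NP-hard already for two drivers, and proposed to look instead for a *stable* solution. Their algorithm SSMBA found one after a few dozen assignment problems in their experiments, but no bound on its running time was given.

Later work has concentrated on the distance from the optimum. Dokka, Kouvela and Spieksma (2012) showed that, unless P = NP, the best approximation ratio for three days is 2. Dokka and Goerigk (2019) obtained a lower bound on the ratio which grows with the number of days. Haus (2015) studied the complete case, together with a related heuristic which rearranges one day at a time. Whether a stable solution can be found in polynomial time does not seem to have been asked.

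The closest results concern makespan scheduling on identical machines. Moving one job at a time leads to a local optimum in polynomial time (Brucker, Hurink and Werner, 1996, 1997). With moves of up to 33 jobs the problem is PLS-complete (Dumrauf, Monien and Tiemann, 2009). On two machines, moves of two jobs converge in polynomial time, while badly chosen moves of three jobs may not (Rohwedder, Safari and Vredeveld, 2024). These results do not cover stable solutions, where a move exchanges whole tails of sequences and is available only between consecutive days.

In the following we show that finding a stable solution is PLS-complete for sixteen drivers. A polynomial algorithm for it would therefore find local optima for every problem in the class PLS. Hardness persists at arc densities arbitrarily close to 1. We then show, with no complexity assumption, that SSMBA takes exponential time on complete graphs with four drivers, from its own starting solution and with its own order of moves. The last section gives a strongly polynomial algorithm for two drivers. The complexity of the search problem is left open for three to fifteen drivers, and for complete graphs with at least three drivers.

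## 2. THE SEARCH PROBLEM FOR STABLE SOLUTIONS

An instance of MBA has $m$ *levels* (the days), each with $n$ weighted nodes (the shifts). For $k=1,\dots,m-1$ a bipartite graph, called *link* $k$, joins level $k$ to level $k+1$. We assume that each link has a perfect matching.

A solution $X=(x^1,\dots,x^{m-1})$ consists of one perfect matching in each link. It splits the nodes into $n$ paths. The *length* of a path is the sum of the weights of its nodes, and $z(X)$ is the largest length.

Weights are integers written in binary. We allow negative weights, since adding a constant to all the weights of a level changes all lengths equally.

DEFINITION: A solution $X$ is *stable* if no solution which differs from $X$ in only one link has a smaller value of $z$. Problem STABLE-MBA asks for a stable solution of a given instance.

Algorithm SSMBA has two phases.

- In the first phase, for $k=1,\dots,m-1$, it chooses $x^k$ so as to minimize the longest path on levels $1,\dots,k+1$.
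- The second phase consists of *rounds*. In a round, for $k=1,\dots,m-1$, it computes a best matching of link $k$ with all other matchings fixed, and adopts it if $z$ strictly decreases. It stops after a round without change.

Each of these steps is a bottleneck assignment problem, solvable in polynomial time. Hence STABLE-MBA belongs to the class PLS of Johnson, Papadimitriou and Yannakakis (1988). To prove completeness we use the following problem.

LOCALOPT: Given Boolean circuits for $S:\{0,1\}^p\to\{0,1\}^p$ and $c:\{0,1\}^p\to\{0,\dots,2^q-1\}$, find $u$ with $c(S(u))\ge c(u)$.

This problem is PLS-complete: the PLS-complete problem FLIP of the same authors reduces to it by letting $S(u)$ be a best neighbour of $u$. A reduction must build an instance in polynomial time, and must turn *every* local optimum of that instance into an answer in polynomial time.

Remark - Let $\Delta$ be the largest difference between two weights of one level. SSMBA makes at most $m\Delta$ improvements. It also makes fewer than $n^m$, since there are at most $n^m$ paths. Hard instances must therefore have both large weights and many levels.

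Remark - Theorem 1 of Carraresi and Gallo states that on complete graphs a stable solution is within $\Delta$ of the optimum. This needs a proviso on ties. Give each level the weights $1,1,0$, and put all the zeros on one path. Any rematching of one link leaves a path of length $m$, so the solution is stable, while the optimum is $\lceil 2m/3\rceil$.

The bound does hold when the longest path is unique. Let $D$ be its lead over another path. Its lead after level $k$ cannot lie strictly between $0$ and $D$, or exchanging the two tails would lower $z$. So the lead grows by at least $D$ at a single level, and $D\le\Delta$.

## 3. STABLE SOLUTIONS FOR SIXTEEN DRIVERS

The reduction passes through a problem on bits.

DEFINITION: A *register* is a string of *free* bits followed by *chained* bits. A *move* either complements one free bit, or complements one chained bit together with all later bits of the same register. An instance of the *two-register problem* consists of two registers and four affine functions $L_0,L_1,H_0,H_1$ of their bits, with integer coefficients, where $L_0$ and $L_1$ involve only free bits. One asks for a content $y$ of the registers at which no move decreases

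$$F(y)=\max_{r=0,1}\ \bigl(L_r(y)+|H_r(y)|\bigr).$$

The next proof uses two copies of a circuit which take turns, as in Krentel (1990) and Schäffer and Yannakakis (1991). It also writes many equations as the digits of one number, as is customary for partition problems.

PROPOSITION 1. LOCALOPT reduces to the two-register problem.

Proof: We may assume that $S$ and $c$ are computed by one circuit of two-input NAND gates, numbered $1,\dots,\gamma$ in topological order. Register $r$, for $r=0,1$, has free bits $d^r_1,\dots,d^r_q$ and chained bits

$$u^r_1,\dots,u^r_p,\ \alpha^r_1,\beta^r_1,\dots,\alpha^r_\gamma,\beta^r_\gamma .$$

Register 0 has one more free bit, $\sigma$. In register $r$ the *claimed value* of input $i$ is $u^r_i$, and that of gate $g$ is $1-\alpha^r_g$. Let $C_r=\sum_i 2^{i-1}d^r_i$.

Register $r$ has $N=p+\gamma+q$ *defects* $e^r_1,\dots,e^r_N$, listed in the following order:

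a) for each input $i$, the claimed value in register $1-r$ of the $i$-th output of $S$, minus $u^r_i$;

b) for each gate $g$, the sum of the claimed values in register $r$ of its two arguments, minus $(2\alpha^r_g+\beta^r_g)$;

c) for each binary digit $i$ of $c$, its claimed value in register $r$, minus $d^r_i$.

The defects are affine functions with values in $[-3,3]$. Put

$$Q_r=\sum_{t=1}^{N}8^{N-t}e^r_t,\qquad E_r=\sum_{t=p+1}^{N}8^{N-t}e^r_t,\qquad W=8^N .$$

Then $|Q_r|<W$. In either sum, the terms after the $t$-th add up to less than $\frac12 8^{N-t}$ in absolute value. So a sum vanishes only if all its defects vanish. In particular, if $E_r=0$, the claimed values of register $r$ are the true values for the input $u^r$, and $C_r=c(u^r)$.

Each nonzero defect of register $r$ can be brought one unit closer to zero by a move in register $r$ which leaves $\sigma$ and the earlier defects of that register unchanged. For (a) and (c), use the move at $u^r_i$ or at $d^r_i$. For (b), the number $2\alpha^r_g+\beta^r_g$ has to make a unit step towards a target in $\{0,1,2\}$. The steps $0\leftrightarrow1$ and $2\leftrightarrow3$ are made by the move at $\beta^r_g$, and the step $1\leftrightarrow2$ by the move at $\alpha^r_g$.

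Apply this to the first nonzero defect $e^r_t$ of one of the sums. The absolute value of the sum exceeds $(|e^r_t|-\frac12)8^{N-t}$ before the move, and is below that number afterwards. Hence:

(3.1) If $Q_r\neq0$, a move in register $r$ which keeps $\sigma$ decreases $|Q_r|$. The same holds for $E_r$.

Let $K=(2^q+2)W$, and define

$$H_r=KE_r+Q_{1-r},\qquad L_0=WC_0-\Omega\sigma,\qquad L_1=WC_1-\Omega(1-\sigma),$$

where $\Omega$ exceeds all values of $WC_r+|H_r|$. When $\sigma=r$ we have

$$F=WC_r+|KE_r+Q_{1-r}| .$$

Consider a local minimum with $\sigma=r$, and write $u=u^r$. If $E_r\ne0$, the move given by (3.1) changes $F$ by less than $2^qW+2W-K=0$. Hence $E_r=0$, and $F=Wc(u)+|Q_{1-r}|$.

Moves in register $1-r$ do not affect $E_r$ or $C_r$, so (3.1) also gives $Q_{1-r}=0$. It follows that

$$u^{1-r}=S(u),\qquad E_{1-r}=0,\qquad C_{1-r}=c(S(u)),\qquad F=Wc(u).$$

Complementing $\sigma$ would now give the value $Wc(S(u))+|Q_r|<W\bigl(c(S(u))+1\bigr)$. This value is at least $Wc(u)$, and therefore $c(S(u))\ge c(u)$. //

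THEOREM 1: STABLE-MBA is PLS-complete, even if $n=16$ and every node has degree two in each link to which it belongs.

Proof: Given a two-register instance, we build a graph in which four paths evaluate the four functions $L_r\pm H_r$.

*The graph.* The nodes of each level are the residues modulo 16. Each node has a unique expression

$$j+4r+8b \pmod{16},\qquad j\in\{-1,0,1,2\},\quad r,b\in\{0,1\}.$$

We call $j$ its *offset*, $r$ its *mode* and $\varepsilon=(-1)^b$ its *sign*.

For odd $a$, a link *of step* $a$ joins each node $i$ to the nodes $i$ and $i+a$ of the next level. Such a link is a single cycle of length 32. It has exactly two perfect matchings, the shift by $0$ and the shift by $a$.

The graph has a *central level* and two *arms*, one for each register. One arm lies to the left of the centre and the other to the right. We always read an arm from the centre outwards, and we identify a path by its central node.

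The arm of a register with $\ell$ bits has levels $1,\dots,2\ell$, the centre being level 0. Bit $k$ owns two links:

- the link from level $2k-2$ to level $2k-1$ has step $1$ if the bit is free, and step $9$ if it is chained;
- the link from level $2k-1$ to level $2k$ has step $-1$.

Let $\xi_k,\eta_k\in\{0,1\}$ tell whether a solution uses the nonzero shift in the first and in the second of these links. We decode a content $y$ as follows. For a free bit, $y_k=\xi_k$. For a chained bit, $y_k$ is the sum modulo 2 of the $\xi_h$ over the chained bits $h\le k$. Changing $\xi_k$ thus performs the move at bit $k$, while changing $\eta_k$ does not affect $y$.

On each arm put

$$\delta_k=\sum_{h\le k}(\xi_h-\eta_h),\qquad \delta_0=0 .$$

Call a solution *regular* if $|\delta_k|\le1$ for all $k$ on both arms. Call the four paths through the central nodes $0,4,8,12$ *heavy*. In any solution, a heavy path meets level $2k$ at a node congruent to $\delta_k$ modulo 4.

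In a regular solution, consider the heavy path whose central node has mode $r$ and sign $\varepsilon$. Its offset is $\delta_k$ at level $2k$, and $\delta_{k-1}+\xi_k\in\{-1,0,1,2\}$ at level $2k-1$. Its mode is therefore $r$ throughout. Its sign is $\varepsilon$ on the levels of the free bits, since these come first. At level $2k$ of a chained bit its sign is $\varepsilon(1-2y_k)$.

*The weights.* With sums running over the bits of both registers, write

$$L_r=\lambda_r+\sum_{k\ \rm free}\lambda_{rk}y_k,\qquad H_r=\mu_r+\sum_{k\ \rm free}\mu_{rk}y_k+\sum_{k\ \rm chained}\mu_{rk}(1-2y_k).$$

All these coefficients are multiples of $\frac12$. The weight of a node with offset $j$, mode $r$ and sign $\varepsilon$ is the sum of the following contributions.

i) At the centre it receives $\lambda_r+\varepsilon\mu_r$. For a free bit $k$ it receives $-j(\lambda_{rk}+\varepsilon\mu_{rk})$ at level $2k-2$, and $j(\lambda_{rk}+\varepsilon\mu_{rk})$ at level $2k-1$. For a chained bit $k$ it receives $\varepsilon\mu_{rk}$ at level $2k$.

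ii) At level $2k$ of an arm, $k\ge1$, it receives $2^{-k}$ if $j=\pm1$.

iii) At level $2k$ of an arm with $\ell$ bits, $k\ge 1$, it receives $2^{\ell-k}A$ if $j=2$. Here $A$ is an integer exceeding the difference between any two path lengths under (i) and (ii).

iv) At the centre it receives $M$ if $j=0$. Here $M$ is an integer exceeding the difference between any two path lengths under (i), (ii) and (iii).

After multiplication by a power of 2, the weights are integers with polynomially many digits. By (iv), a longest path is always heavy. In a regular solution the heavy path with central mode $r$ and sign $\varepsilon$ collects exactly $L_r(y)+\varepsilon H_r(y)$ from (i), and nothing from (iii). Hence

$$z=M+F(y)+\sum_{\rm arms}\ \sum_k 2^{-k}|\delta_k|\qquad\text{for regular solutions.}\tag{3.2}$$

Now let $X$ be a stable solution.

*Step 1: $X$ is regular.* Otherwise let $k$ be the first index on some arm with $|\delta_k|=2$. All four heavy paths have offset 2 at level $2k$. Since $\xi_k\ne\eta_k$, changing $\eta_k$ makes $\delta_k=\delta_{k-1}=\pm1$. This affects the heavy paths only from level $2k$ of this arm outwards. From (iii), each of them loses at least

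$$2^{\ell-k}A-\sum_{h>k}2^{\ell-h}A=A .$$

From (i) and (ii), each gains less than $A$. So $z$ decreases, a contradiction.

*Step 2: all $\delta_k$ vanish.* Otherwise let $k$ be the last index on some arm with $\delta_{k-1}=0$ and $\delta_k\neq0$. Consecutive values of $\delta$ differ by at most 1, so $\delta_h\in\{0,\delta_k\}$ for all $h\ge k$. Changing $\eta_k$ subtracts $\delta_k$ from each of these values. The solution stays regular and $y$ is unchanged. In (3.2) the term $2^{-k}$ disappears, while the later terms grow by less than $2^{-k}$ in total. Again $z$ decreases.

*Step 3: $y$ is a local minimum of $F$.* Suppose that the move at bit $k$ decreases $F$. It does so by at least 1. Changing $\xi_k$ performs this move and gives $|\delta_h|=1$ for $h\ge k$ on that arm. The new solution is regular, and the last sum in (3.2) is less than 1. So $z$ decreases, a contradiction.

Proposition 1 completes the proof. //

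These graphs are sparse, but the difficulty does not depend on sparseness.

THEOREM 2: For every $n\ge16$, STABLE-MBA with $n$ drivers is PLS-complete, even if each link contains all but at most 224 of the $n^2$ possible arcs.

Proof: Take an instance of Theorem 1 with nonnegative weights, and let $B$ exceed the sum of all its weights. Add $n-16$ new nodes of weight 0 to each level, together with all arcs which have a new node as an end. Each link misses $16\cdot14=224$ arcs.

Put $T_0=T_m=0$ and $T_k=4^{m-k}B$ for $0<k<m$. Add $T_k-T_{k-1}$ to the weight of each old node of level $k$. By summation by parts, a path gains $T_k$ if it passes from an old node to a new one in link $k$, and loses $T_k$ if it passes the other way. Nothing else is added to its length.

Suppose that a solution uses such a *mixed* arc, and let $k$ be the first link where it does. By counting, some path passes from old to new in link $k$. Its length is at least $T_k-R$, where $R=\sum_{h>k}T_h=(T_k-4B)/3$. If $x^k$ is replaced by a matching without mixed arcs, all lengths fall below $R+B<T_k-R$.

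A stable solution therefore has no mixed arcs. Its new paths have length 0, and its old paths form a stable solution of the original instance. //

## 4. ALGORITHM SSMBA ON COMPLETE GRAPHS

We now show that SSMBA itself is slow even when no arc is missing. The instance contains two binary counters, a common device in lower bounds for local search (see Rohwedder, Safari and Vredeveld, 2024). As soon as one counter drops by a unit, the other becomes the bottleneck. This prevents the algorithm from taking any larger step.

THEOREM 3: For every $s\ge2$ there is an instance with complete links, $n=4$, $m=2s+3$ and nonnegative weights of $O(s)$ digits, on which SSMBA performs $\lfloor 2^s/3\rfloor+2$ rounds. This holds however ties are broken in the bottleneck assignment problems.

Proof: Let $M=2^{s+2}$ and $U=2^{s+4}$. Each level has two A-nodes and two B-nodes, with the weights of table 1.

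| Level | A-nodes | B-nodes |
|---|---|---|
| $1$ | $(s+1)U+2,\ \ (s+1)U$ | $0,\ \ 0$ |
| $k\quad(2\le k\le s)$ | $2^k,\ \ 0$ | $U,\ \ U$ |
| $s+1$ | $M,\ \ 0$ | $U,\ \ U$ |
| $s+2$ | $0,\ \ 0$ | $(s+2)U+2,\ \ (s+2)U$ |
| $s+1+k\quad(2\le k\le s)$ | $U,\ \ U$ | $2^k,\ \ 0$ |
| $2s+2$ | $U,\ \ U$ | $M+1,\ \ 0$ |
| $2s+3$ | $U,\ \ U$ | $0,\ \ 0$ |

TABLE 1

Call the multiple of $U$ in a weight its *coarse* part, and the remainder its *fine* part. All fine parts together add up to less than $U$. Call a matching *pure* if it joins A-nodes only to A-nodes.

With pure matchings, the A-paths lead the B-paths in coarse length after each of the levels $1,\dots,s+1$. The B-paths lead after each of the levels $s+2,\dots,2s+2$. At the end all four paths have coarse length $(2s+2)U$.

*First phase.* Suppose that $x^1,\dots,x^{k-1}$ are pure. The positive coarse weights of level $k+1$ belong to the pair which is behind after level $k$. A matching which is not pure gives one of them to a leading path. Its largest coarse length then exceeds that of a pure matching by at least $U$. So $x^k$ is pure too.

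When one of the levels $2,\dots,s+1$ is added, the longest path is an A-path, so the new fine weight must go to the shorter A-path. Each of the weights $2,4,\dots,2^s,M$ exceeds the sum of the preceding ones. They therefore go to the two A-paths alternately, and $M$ ends up with $2^{s-1},2^{s-3},\dots$. The same argument applies to the B-paths on levels $s+2,\dots,2s+2$.

In a pure solution, write the fine lengths of the paths through $M$ and $M+1$ as

$$M+2a\qquad\text{and}\qquad M+1+2b,\qquad 0\le a,b<2^s .$$

The other two fine lengths are below $M$. The first phase ends with $a=b=a_0$, where $a_0=2^{s-2}+2^{s-4}+\dots=\lfloor2^s/3\rfloor$.

*Second phase.* At every link one pair is strictly ahead in coarse length, and the coarse totals are equal. A matching which is not pure therefore creates a path of coarse length at least $(2s+3)U$, and is never adopted.

For $1\le k\le s$, a pure change of link $k$ can complement the $k$ lowest binary digits of $a$. A pure change of link $s+1+k$ can do the same to $b$. Pure changes have no other effect on $a$ and $b$. Complementing the $k$ lowest digits decreases a number exactly when its $k$-th lowest digit is 1. For the smallest such $k$, the number decreases by one.

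In the first round the longest path is the B-path, and the first improving link lowers $b$ by one. Now $a=b+1$ and the longest path is the A-path, which no later link of the round can shorten.

Suppose that a round begins with $a=b+1$. Its first improving link lowers $a$ by one. The B-path becomes the longest, so the remaining links which act on $a$ give no improvement. If $b>0$, the round then lowers $b$ by one, and again ends with $a=b+1$.

Thus $b=0$ and $a=1$ after round $a_0$. The next round makes $a=0$, and the one after it changes nothing. //

## 5. AN ALGORITHM FOR TWO DRIVERS

Let $n=2$. Links with only one perfect matching cannot be changed, so in this section "link" means a link with two perfect matchings.

Let $D\ge0$ be the length of the longer path minus that of the shorter one. Minimizing $z$ amounts to minimizing $D$. For each link $k$ write $D=P_k+V_k$, where $P_k$ comes from levels $1,\dots,k$ and $V_k$ from the remaining levels. Changing link $k$ replaces $D$ by $|P_k-V_k|$. So link $k$ is *improving* exactly when $P_k>0$ and $V_k>0$.

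The following procedure alternates between two kinds of change. All values are recomputed after each change.

Procedure TWO

```
begin
  X := any feasible solution;
  while some link is improving do
    begin
      if some improving link j has P(j) >= V(j)
        then change the first such link;      {P-step}
      if some improving link j has V(j) >= P(j)
        then change the last such link        {V-step}
    end
end.
```

The analysis extends an observation of Brucker, Hurink and Werner, also used by Rohwedder, Safari and Vredeveld: an amount which has come to exceed $D$ can never be transferred again. Here the amounts $P_k$ and $V_k$ themselves change, and the order of the steps serves to control them.

THEOREM 4: For $n=2$, procedure TWO finds a stable solution after $O(m^3\log m)$ changes, and hence with $O(m^4\log m)$ additions, subtractions and comparisons.

Proof: Let $g$ denote the decrease of $D$ in a step. The effect of a step at link $j$ is as follows.

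(5.1) In a P-step, $g=2V_j$ and $P_k$ is unchanged for $k\le j$. The value $V_k$ decreases by $g$ for $k<j$, and changes sign for $k\ge j$.

(5.2) In a V-step, $g=2P_j$ and $V_k$ is unchanged for $k\ge j$. The value $P_k$ decreases by $g$ for $k>j$, and changes sign for $k\le j$.

Fix an iteration of the loop, and let $D_0$ be the value of $D$ at its beginning. Call *stage* the sequence of iterations, from this one on, which end with $D>\frac34D_0$. We show that a stage has at most $m^2+m$ iterations.

During the stage consider the open interval

$$I=\bigl(\tfrac32D_0-D,\ D\bigr).$$

In each step both ends of $I$ move inwards by $g$. Hence:

(5.3) A number outside $I$ which changes by at most $g$ in a step remains outside $I$.

A link with $P_k\in I$ is eligible for the P-step, because then $D/2<P_k<D$. Conversely, if a P-step of the stage is made at link $j$, then

$$\tfrac32D_0-D<\tfrac34D_0<D-g<P_j<D .$$

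So $P_j\in I$ before the step and $P_j\notin I$ after it. The same statements hold for $V$.

Let $f$ be the first link with $|P_f|\in I$, and put $f=m$ if there is none. Every P-step is made at a link $j\ge f$. By (5.1) and (5.2), each step changes $|P_k|$ by at most $g$ for all $k<f$. By (5.3), $f$ never decreases. It increases whenever a P-step is made at $f$.

Consider a maximal *run* of iterations of the stage throughout which $f$ is constant. All its P-steps are made at links $j>f$.

Suppose that some iteration of the run makes a V-step at a link $j\ge f$. At the beginning of this iteration $P_f<0$, since otherwise its P-step would be made at $f$. The P-step, if any, leaves $P_f$ unchanged, and the V-step makes it positive. The next iteration, if it belongs to the stage, then makes its P-step at $f$. So such a V-step occurs only in the last iteration of the run.

Disregard that last iteration. All remaining V-steps are made at links before $f$, and all P-steps at links after $f$. Just after a P-step at $j$, no link $k\le j$ has $P_k\in I$, because $j$ was the first eligible link. For $f<k\le j$, each of the following V-steps changes $P_k$ only by $g$, so $P_k$ stays outside $I$. The next P-step is therefore made at a link after $j$. Symmetrically, each V-step is made at an earlier link than the preceding V-step.

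Thus no link is changed twice in this part of the run, and the run has at most $m$ iterations. There are at most $m$ runs, and fewer than $m$ iterations in which $f$ changes. This proves the bound for a stage. For integer weights the procedure consequently ends after $O(m^2\log(2+D_{\rm init}))$ changes, where $D_{\rm init}$ is the initial value of $D$.

It remains to remove the dependence on the weights, by a standard argument (compare Frank and Tardos, 1987). Let $a_k$ be the difference between the two weights of level $k$. From a given initial solution, the course of the procedure depends only on the signs of the numbers $c\cdot a$ with $c\in\{-1,0,1\}^m$. Consider the system in the unknown vector $a'$:

$$c\cdot a'\ge1\quad\text{if } c\cdot a>0,\qquad\qquad c\cdot a'=0\quad\text{if } c\cdot a=0 .$$

It is feasible and has rank $m$, so its polyhedron has a vertex. By Cramer's rule, a positive multiple of this vertex is an integer vector with entries at most $m!$ in absolute value. The procedure behaves in the same way on this vector, for which $D_{\rm init}\le m\cdot m!$. So it makes $O(m^3\log m)$ changes, and each takes $O(m)$ operations. //
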